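\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\htau}{\widehat{\boldsymbol{\tau}}}

\begin{document}

\title{Swap Scores for Exact Change-Point Recovery\\ at the Sparse Detection Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ sequences of $T$ independent observations contain change-points, each affecting a small number $V$ of the sequences. For sparse changes in normal and Poisson data, the spacing needed to detect that a change-point exists is known with its asymptotic constant. We show that the same spacing is enough to find all the change-points, with no error in their locations, when the changes have fixed size and $V$ exceeds $\log T$ by a power of $N$.

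The reason is not special to these distributions. Take any dominated family on the line, and suppose that each sequence changes by at least a fixed Kolmogorov distance or not at all. If a change in $V$ sequences can be detected from $h$ observations on each side with total error probability $T^{-1/2}$, then all change-points that have spacing $h+2$ and affect a constant multiple of $V+\log T$ sequences can be recovered exactly. Conversely, recovery implies detection when $T\ge 100h^2$.

The algorithm scores the effect of swapping two adjacent observations. Whatever the distributions and spacings, it reports a false location with probability at most $1/T$. One version uses no model and runs in nearly linear time. For changes of fixed size and $V$ as above, it attains the optimal constant simultaneously for all totally bounded families that satisfy a continuity condition.
\end{abstract}

\section{Introduction}

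We observe $N$ sequences of length $T$, with all observations independent. A change-point is a time at which at least one sequence changes its distribution. What the analyst wants is the list of change-points. When there are many change-points and each affects few sequences, the sharp theory concerns a weaker goal, which is to decide whether the list is empty. We ask how much more signal the whole list requires.

Our starting point is the work of Hu, Huang, Chen and Chan \cite{HHCC}. Let $\log T\sim N^\zeta$, and let a change of fixed size affect $V\sim N^{1-\beta}$ sequences, where $\frac{1-\zeta}{2}<\beta<1-\zeta$. They showed that detection requires a spacing of order $\log N$ between the change-point and its neighbors. They found the constant for normal and for Poisson data, and attained it with a likelihood score for p-values. The normal constant extends those of Ingster \cite{Ing97} and Donoho and Jin \cite{DJ04}, and appears for a known baseline in Chan and Walther \cite{CW15}. The theorems in \cite{HHCC} do not say how many change-points are reported, or where. The sharp results of Liu, Gao and Samworth \cite{LGS21} and Xiang and Gao \cite{XG24} are also about testing.

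Guarantees for the whole list of mean changes were given by Wang and Samworth \cite{WS18}, Pilliat, Carpentier and Verzelen \cite{PCV23} and Maeng, Wang and Fryzlewicz \cite{MWF26}. The signal condition in \cite{PCV23} has the optimal order, but not a sharp constant. This matters here, because a constant factor in the spacing is worth a power of $N$ in the number of affected sequences. For one sequence, intervals that are guaranteed to contain change-points were constructed by Fryzlewicz \cite{Fry24} and Jang and Walther \cite{JW24}. Stoepker et al. \cite{SCAH} used permutations to detect sparse anomalous streams without knowing the null distribution.

Bai \cite{Bai10} showed that a common break in a large panel can be dated exactly. The closest result to ours is that of Reale, Price and Robertson \cite{RPR}. They obtained the boundary for dating a single sparse change in normal means, located away from the ends of the sequences. They also identified it with the classification boundary of Ingster, Pouet and Tsybakov \cite{IPT09} and Donoho and Jin \cite{DJ09}, which has the same form as the normal detection boundary. We show that the agreement between dating and detection holds for general distributions and for any number of change-points, and that it can be achieved without a model.

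Our approach is to test each location separately. If $t$ is not a change-point, then swapping the observations at $t$ and $t+1$ in any one sequence leaves the law of the data unchanged. This stays true when $t-1$ or $t+1$ is a change-point. Two observations say little, but the surrounding observations can be used in any way to choose the sequences worth examining. We prove that the existence of a good detection test forces the existence of a good rule for this choice. The results are as follows.
\begin{enumerate}
\item Suppose that each sequence changes by at least a fixed amount or not at all. Then exact recovery needs two more observations on each side than detection, and $O(V+\log T)$ affected sequences in place of $V$ (Theorem \ref{thm3}). This is a finite-sample statement for every dominated family on the line. Theorem \ref{thm2} gives a converse.
\item Suppose that the family satisfies a continuity condition and that $V$ exceeds $\log T$ by a power of $N$. Then detection and exact recovery have the same asymptotic constant, even if further sequences undergo arbitrarily small changes (Theorem \ref{thm4}). One algorithm attains this constant for all such families that are totally bounded (Theorem \ref{thm5}).
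\item For normal and Poisson data the constants of \cite{HHCC} are the constants for exact recovery (Theorem \ref{thm6}). For normal data without small changes, the spacings needed for the two tasks differ by a bounded number of observations (Theorem \ref{thm7}).
\item For changes of any size on any sample space, detection by a permutation test at level $T^{-Ch}$, where $h$ is the spacing, implies exact recovery with twice as many affected sequences. The order of the exponent is best possible (Theorem \ref{thm8}).
\end{enumerate}
In the general statements, detection means detection from the window around the change-point. Independence is assumed throughout. We have not optimized the finite-sample constants, and we report no simulations.

Section 2 introduces swap scores for a single location. Section 3 gives the algorithm, and Section 4 states the optimality results. The proofs are in the appendices.

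\subsection{Notations}

We identify a distribution with its distribution function, write $F^h$ for its $h$-fold product and put $Pf=\int f\,dP$. Densities are denoted by the corresponding lower-case letters. Let $d(F,G)=\sup_x|F(x)-G(x)|$. Let $D(G\|F)$ be the Kullback--Leibler divergence and, for $q>1$, let $D_q(G\|F)=\frac1{q-1}\log\int(dG/dF)^q\,dF$ be the R\'enyi divergence. Both are infinite unless $G\ll F$. The affinity of $F$ and $G$ is $\int\sqrt{dF\,dG}$. Let $\Phi$ be the standard normal distribution function and let $x_+=\max(x,0)$.

\section{Testing a single location}

Let $X^n_t\sim F^n_t$ be independent for $1\le n\le N$ and $1\le t\le T$, and let
$$\btau=\{t: F^n_t\ne F^n_{t+1}\mbox{ for some }n\}.$$
The observations are real-valued except in Section 4.4. Each carries an independent uniform label, which moves with it in a swap and is used for tie-breaking and other randomization.

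\subsection{Swap scores}

A \emph{swap score} of width $h$ is a function $w$ of $2h$ observations, with values in $[-1,1]$, that changes sign when the middle two observations are exchanged. For $h\le t\le T-h$ let $W^n_t=w(X^n_{t-h+1},\ldots,X^n_{t+h})$. We conclude that $t\in\btau$ when
\begin{equation}\label{test}
\sum_{n=1}^N W^n_t>\Big(2c\sum_{n=1}^N (W^n_t)^2\Big)^{1/2}.
\end{equation}
This is a self-normalized test of symmetry, as in Efron \cite{Efr69}. Statistics that change sign under a swap also underlie the knockoff method of Barber and Cand\`es \cite{BC15}. Define the \emph{evidence} at $t$ by
$$\cE_t(w)=\frac{a^2}{a+b},\qquad a=\sum_{n=1}^N EW^n_t,\quad b=\sum_{n=1}^N E(W^n_t)^2,$$
when $a>0$, and let $\cE_t(w)=0$ otherwise.

\begin{lem}\label{lem1}
If $t\notin\btau$, then {\rm(\ref{test})} holds with probability at most $e^{-c}$. If $\cE_t(w)\ge16c$, then {\rm(\ref{test})} fails with probability at most $e^{-c}$.
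\end{lem}

\subsection{Screening}

Given four numbers $x_1,\ldots,x_4$, let $I$ be the set of indices of the two smallest, and define
$$\psi(x_1,x_2,x_3,x_4)=\begin{cases}1&\mbox{if }I=\{1,2\}\mbox{ or }\{3,4\},\\ -1&\mbox{if }I=\{1,3\}\mbox{ or }\{2,4\},\\ 0&\mbox{otherwise.}\end{cases}$$
This is a swap score of width 2. The next lemma rests on an identity of Lehmann \cite{Leh51}. It shows that changes of different kinds or directions cannot cancel when the scores are summed.

\begin{lem}\label{lem2}
If $X_1,X_2\sim F$ and $X_3,X_4\sim G$ are independent, then $E\psi(X_1,\ldots,X_4)\ge d(F,G)^3$.
\end{lem}

Under sparsity the sum of $\psi$ over all sequences is dominated by noise. A \emph{screen} of width $h$ is any function $f$ of $2h$ observations with values in $[0,1]$. It defines a swap score of width $h+2$ by
\begin{equation}\label{screened}
W^n_t=f(X^n_{t-h-1},\ldots,X^n_{t-2},\,X^n_{t+3},\ldots,X^n_{t+h+2})\;\psi(X^n_{t-1},X^n_t,X^n_{t+1},X^n_{t+2}).
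\end{equation}
The outer observations decide how much weight a sequence receives, and the inner four supply its sign. A screen based on a wrong model may lose power, but the test remains valid.

\section{Change-point recovery}

The algorithm applies (\ref{test}) at every location, using a dictionary $\mathcal W$ of $M$ swap scores. It needs no segmentation or refinement step.

\begin{algorithm}[H]
\caption{Swap algorithm}
\begin{algorithmic}
\STATE $c\leftarrow\log(MT^2)$, \ $\htau\leftarrow\emptyset$
\FOR{$t=1,\ldots,T-1$}
\IF{(\ref{test}) holds for some $w\in\mathcal W$ of width at most $\min(t,T-t)$}
\STATE $\htau\leftarrow\htau\cup\{t\}$
\ENDIF
\ENDFOR
\STATE \textbf{output} $\htau$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm1}
For every array $(F^n_t)$, with probability at least $1-1/T$,
$$\Big\{t:\max_{w\in\mathcal W}\cE_t(w)\ge16c\Big\}\subseteq\htau\subseteq\btau.$$
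\end{thm}

We shall use two explicit dictionaries of scores of the form (\ref{screened}).

\medskip\noindent\emph{The p-value algorithm.} Let $p_h$ be a two-sample p-value that compares the $h$ outer observations on the left with the $h$ on the right. Use the screens ${\bf 1}\{p_h\le e^{-j}\}$ for integers $1\le h,j\le\log^2N$. As in \cite{HHCC}, we take the two-sided $Z$-test for normal data. For Poisson data we take the randomized two-sided binomial test conditional on the total count.

\medskip\noindent\emph{The histogram algorithm.} At level $k$, cut the line into $2^k$ cells at the points $\Phi^{-1}(i/2^k)$. A \emph{stratum} is a subset of $\mathbb R^{2h}$ obtained by fixing the cell counts of the first $h$ coordinates and those of the last $h$. Use as screens the indicators of all strata with $h\le\log^2N$ and $2^k\le\sqrt{\log N}$. Then $M\le N$ for large $N$. In effect the algorithm groups the sequences by their histograms on the two sides of $t$, and runs a sign test within each group.

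\medskip
Both algorithms take $NT(\log N)^{O(1)}$ operations, counting a p-value as one operation, since empty strata can be skipped.

\section{Optimal recovery}

A \emph{model} consists of three sets.
\begin{itemize}
\item $\cF$ is a family of distributions dominated by a $\sigma$-finite measure.
\item $\cA\subseteq\cF^2$ is a nonempty set of pairs $(F,G)$ with $F\ne G$. These are the changes that we wish to find. Let $d_0=\inf_{(F,G)\in\cA}d(F,G)$.
\item $\cB\subseteq\cF^2$ contains $\cA$ and all pairs $(F,F)$. It lists what the remaining sequences may do at the same time. The model is \emph{gapped} if $\cB$ contains nothing else.
\end{itemize}
Different sequences may have different baselines and different changes.

Call $t$ \emph{$h$-isolated} if $h\le t\le T-h$ and no change-point $s\neq t$ has $|s-t|<h$. Let $\btau(V,h)$ be the set of $h$-isolated $t$ at which all the pairs $(F^n_t,F^n_{t+1})$ lie in $\cB$ and at least $V$ of them lie in $\cA$. An algorithm \emph{recovers at $(V,h)$ with probability $p$} if
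\begin{equation}\label{recover}
P\big(\btau(V,h)\subseteq\htau\subseteq\btau\big)\ge p
\end{equation}
for every array with entries in $\cF$. The number of change-points is unrestricted, and weak or closely spaced ones may be present. If all of them lie in $\btau(V,h)$, the event in (\ref{recover}) is $\htau=\btau$.

We compare recovery with the following testing problem. There are $N$ independent rows, the $n$th having law $F_n^h\otimes G_n^h$. Under $H_0$, $F_n=G_n\in\cF$ for all $n$. Under $H_1$, at least $V$ rows have $(F_n,G_n)\in\cA$ and the rest are as in $H_0$. The test may depend on the model and on $V$, and the location of the change is given to it. Let $R(V,h)$ be the infimum over tests of the sum of the maximal Type I and Type II error probabilities.

The model is \emph{detectable at $(V,h)$} if $R(V,h)\le T^{-1/2}$. It is \emph{weakly detectable} if some test has Type I error probability at most $T^{-1/2}$ and Type II error probability at most $\frac12$.

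\subsection{General models}

\begin{thm}\label{thm2}
Let $1\le V\le N$ and $T\ge100h^2$. Suppose that some algorithm recovers at $(V,h)$ with probability $\frac12$. Then the model is detectable at $(V,h)$. Moreover, if some pair in $\cA$ has affinity $\varrho>0$, then
$$V\ge\frac{\log T}{4\log(1/\varrho)}.$$
\end{thm}

The next theorem shows that these two conditions are nearly sufficient. To account for small changes, define
$$\Gamma_h(\delta)=\inf_{q>1}N^{1/q}\exp\Big(h\sup\{D_q(G\|F):(F,G)\in\cB,\ d(F,G)<\delta\}\Big).$$
In a gapped model with $d_0>0$ we have $\Gamma_h(d_0)=1$.

\begin{thm}\label{thm3}
Let $T\ge256$ and $0<\delta\le d_0$. Assume one of the following.

\smallskip
{\rm(a)} The model is detectable at $(V,h)$. In this case let $\kappa=1$.

\smallskip
{\rm(b)} The model is weakly detectable at $(V,h)$, and $D_2(G\|F)\le K_0$ for all $(F,G)\in\cA$. In this case let $\kappa=1+K_0h$.

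\smallskip\noindent
Then there is a single screen for which the swap algorithm recovers at $(V',h+2)$ with probability $1-1/T$, for every
$$V'\ge10^5\kappa\,[\delta^{-6}+\Gamma_h(\delta)]\,(V+\log T).$$
\end{thm}

For a gapped model with $d_0>0$, part (a) thus loses only a factor depending on $d_0$, and it requires no regularity of the distributions.

We turn to asymptotic constants. Let $T=T_N$ and $V=V_N$ satisfy, as $N\to\infty$,
\begin{equation}\label{regime}
\log T=N^{\zeta+o(1)},\quad V=N^{1-\beta+o(1)},\quad T/\log^2N\to\infty,
\end{equation}
where $0\le\zeta<1$ and $0<\beta<1-\zeta$. The case $\zeta=0$ includes sequence lengths that are polynomial in $N$. Call $\cF$ \emph{regular} if, for every $q>1$,
$$\sup\{D_q(G\|F):F,G\in\cF,\ d(F,G)<\delta\}\to0\quad\mbox{as }\delta\to0.$$
For a fixed model, let $\rho_*$ be the infimum of those $\rho>0$ for which the model is detectable at $(V,\lceil\rho\log N\rceil)$ for all large $N$.

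\begin{thm}\label{thm4}
Assume {\rm(\ref{regime})}, and fix a model with $\cF$ regular and $d_0>0$. Let $h=\lceil\rho\log N\rceil$ with $\rho>0$.

\smallskip
{\rm(a)} If $\rho<\rho_*$, no algorithm recovers at $(V,h)$ with probability $\frac12$ for all large $N$.

\smallskip
{\rm(b)} If $\rho>\rho_*$, the swap algorithm with a suitable screen recovers at $(V,h)$ with probability $1-1/T$ for all large $N$.

\smallskip
{\rm(c)} If $D_2(G\|F)$ is bounded on $\cA$, then $\rho_*$ is unchanged when weak detectability is used in its definition.
\end{thm}

\subsection{Unknown models}

The screens in Theorems \ref{thm3} and \ref{thm4} come from a minimax argument and depend on the model. We can dispense with the model when $\cF$ is regular and totally bounded in the metric $d$.

Both properties hold if $\cF$ has a one-to-one parametrization by a compact metric space, such that each $D_q$ tends to zero uniformly with the distance between parameters. This is because a continuous injection on a compact space has a uniformly continuous inverse. Examples are minimal exponential families restricted to a compact subset of the interior of the natural parameter space, and Cauchy distributions with location and scale in a compact set. A nonparametric example is the class of densities on $[0,1]$ with a given Lipschitz constant and a given positive lower bound. Finite disjoint unions of such families also qualify, so the sequences may carry different types of data.

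Let $t$ be $(h+2)$-isolated, and let $P_n=(F^n_t)^h\otimes(F^n_{t+1})^h$ be the law of the outer observations of sequence $n$. For $\delta>0$ define
\begin{equation}\label{info}
\cS=\{n:d(F^n_t,F^n_{t+1})\ge\delta\},\qquad \cI_t=\int\frac{(\sum_{n\in\cS}p_n)^2}{\sum_{n=1}^Np_n}.
\end{equation}

\begin{thm}\label{thm5}
Let $\cF$ be regular and totally bounded.

\smallskip
{\rm(a)} Fix $\delta,\eta>0$ and $H\ge1$, and let $H^{-1}\le h/\log N\le H$. For all large $N$ and every array with entries in $\cF$, the following holds with probability at least $1-1/T$. The histogram algorithm reports only change-points, and it reports every $(h+2)$-isolated $t$ with $\cI_t\ge N^\eta\log T$.

\smallskip
{\rm(b)} Under the conditions of Theorem {\rm\ref{thm4}(b)}, the histogram algorithm recovers at $(V,h)$ with probability $1-1/T$ for all large $N$.
\end{thm}

Part (a) concerns the actual distributions rather than the worst case. Suppose that a fraction $\pi\le\frac12$ of the sequences change at $t$, each by at least $\delta$. Let $P$ and $Q$ be the averages of $P_n$ over the changed and the unchanged sequences. An oracle that knows $P$, $Q$ and $\pi$ can apply the Neyman--Pearson test of $Q^N$ against $[(1-\pi)Q+\pi P]^N$. By Lemma \ref{lemJ} below, its total error probability is at least $\frac12e^{-4\cI_t}$. Hence the histogram algorithm finds the exact location whenever the error exponent of this oracle exceeds $\log T$ by a fixed power of $N$.

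\subsection{Normal and Poisson models}

Fix $\Delta>0$. In the \emph{normal model}, $\cF$ contains all ${\rm N}(\mu,1)$, and $\cA$ contains the pairs whose means differ by at least $\Delta$. In the \emph{Poisson model}, $\cF$ contains all Poisson distributions with mean at least a fixed $\mu_0>0$, and $\cA$ contains the pairs in which one mean is at least $r=e^\Delta$ times the other. In both models $\cB=\cF^2$. Define
$$\begin{array}{lll}
\mbox{normal:}&s_0=\Delta^2/4,&A(\omega)=\omega-1,\\[2pt]
\mbox{Poisson:}&s_0=\mu_0,&A(\omega)=2g-1-r,\mbox{ where }g=g(\omega)=(\frac{1+r^\omega}2)^{1/\omega},
\end{array}$$
and for $\frac{1-\zeta}2<\beta<1-\zeta$ let
\begin{equation}\label{rho}
\rho(\beta,\zeta)=\max_{1<\omega\le2}\frac{\beta-(1-\zeta)/\omega}{A(\omega)}.
\end{equation}
In the normal model this equals $\beta-\frac{1-\zeta}2$ for $\beta\le\frac{3(1-\zeta)}4$, and $(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2$ otherwise. Thus (\ref{rho}) gives the detection constants $\rho_Z$ and $\rho_r$ of \cite{HHCC}.

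\begin{thm}\label{thm6}
Assume {\rm(\ref{regime})} with $\frac{1-\zeta}2<\beta<1-\zeta$. In the normal or Poisson model, let $h\sim\nu s_0^{-1}\log N$ with $\nu>0$.

\smallskip
{\rm(a)} If $\nu<\rho(\beta,\zeta)$, then for every algorithm the infimum of $P(\htau=\btau)$, over arrays with $\btau=\btau(V,h)$, tends to zero.

\smallskip
{\rm(b)} If $\nu>\rho(\beta,\zeta)$, then the p-value algorithm recovers at $(V,h)$ with probability $1-1/T$ for all large $N$.
\end{thm}

The algorithm in (b) is not told $\Delta$, $\mu_0$, $V$ or $h$. When small changes are excluded, the agreement in the normal model extends well beyond the leading constant.

\begin{thm}\label{thm7}
Consider the gapped version of the normal model, and fix $\eta>0$. There is an integer $j=j(\Delta,\eta)$ such that the following holds for all large $N$. If $T\ge256$, $N^\eta\log T\le V\le N/4$ and the model is detectable at $(V,h)$, then the swap algorithm with a suitable screen recovers at $(V,h+j)$ with probability $1-1/T$.
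\end{thm}

\subsection{Changes of arbitrary size}

We now allow any sample space and drop the condition $d_0>0$. Lemma \ref{lem1} and Theorem \ref{thm1} still apply. Say that a test on $N$ rows of length $2h$ has \emph{distribution-free level} $\alpha$ if it rejects with probability at most $\alpha$ whenever the rows are independent and each row is exchangeable. Every test calibrated by permutations within rows is of this kind.

\begin{thm}\label{thm8}
There is an absolute constant $C$ with the following property. Let $V\ge6$. Suppose that a test with distribution-free level $T^{-Ch}$ has power at least $\frac34$ whenever all pairs $(F_n,G_n)$ lie in $\cB$ and at least $V$ lie in $\cA$. Then the swap algorithm with a single suitable score recovers at $(2V,h)$ with probability $1-1/T$.

Conversely, for every $h$ and all large $T$, there are a model and values of $N$ and $V$ for which such a test exists at level $T^{-h/128}$, but no algorithm recovers at $(2V,h)$ with probability $\frac12$.
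\end{thm}

\appendix

\section{Proof of Theorem \ref{thm1}}

By Lemma \ref{lem1}, each $t\notin\btau$ is reported with probability at most $Me^{-c}=T^{-2}$. A location with evidence at least $16c$ is a change-point, since otherwise $a=0$, and it is missed with probability at most $T^{-2}$. Sum over $t$. \qed

\medskip
{\sc Proof of Lemma \ref{lem1}.} We drop the subscript $t$. If $t\notin\btau$, the $W^n$ are independent and symmetric. Given their absolute values, their signs are independent and fair. Hoeffding's inequality then gives the first claim.

For the second, let $\lambda=a/[4(a+b)]\le\frac14$ and $Y^n=\lambda W^n-\frac12(\lambda W^n)^2$. Since $\sqrt{2cx}\le\frac12\lambda x+c/\lambda$, failure of (\ref{test}) implies $\sum_nY^n\le c$. Now $|Y^n|\le\frac98\lambda|W^n|$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. Hence
$$Ee^{-Y^n}\le\exp\{-\lambda EW^n+2\lambda^2E(W^n)^2\}.$$
By Markov's inequality the probability of failure is at most $\exp(c-\lambda a+2\lambda^2b)\le\exp(c-\cE_t(w)/8)\le e^{-c}$. \qed

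\medskip
{\sc Proof of Lemma \ref{lem2}.} Let $\bar F=(F+G)/2$. Replace an observation $X$ with label $U$ by $\bar F(X-)+U[\bar F(X)-\bar F(X-)]$. This almost surely preserves the order of the observations, with ties broken by the labels, and it does not decrease $d(F,G)$. We may therefore assume that $F(x)=x+\frac12\chi(x)$ and $G(x)=x-\frac12\chi(x)$ on $[0,1]$. Here $\chi$ is 2-Lipschitz and vanishes at 0 and 1. Integration by parts gives
\begin{align*}
P(\psi=1)&=\int[1-G(x)]^2\,d[F(x)^2]+\int[1-F(x)]^2\,d[G(x)^2]\\
&=3-8\int_0^1F(x)G(x)\,dx=\tfrac13+2\int_0^1\chi^2.
\end{align*}
Exchanging $X_3$ and $X_4$ shows that $P(\psi=-1)=P(\psi=0)$, so $E\psi=3\int\chi^2$. If $|\chi|$ attains its maximum $d$ at $x_0$, then $|\chi(x)|\ge d-2|x-x_0|$ on the interval $|x-x_0|\le d/2$, which lies in $[0,1]$. Hence $\int\chi^2\ge d^3/3$. \qed

\medskip
We record a lower bound on evidence for later use. By H\"older's inequality, for $0\le f\le1$ and $q>1$,
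\begin{equation}\label{holder}
Pf\le e^{D_q(P\|Q)}(Qf)^{1-1/q}.
\end{equation}
For a screen $f$ of width $h$ let
$$u(f)=\sup_{F\in\cF}F^{2h}(f^2),\qquad v(f)=\inf_{(F,G)\in\cA}(F^h\otimes G^h)f.$$

\begin{lem}\label{lemE}
Let $t$ be $(h+2)$-isolated, let $0<\delta\le1$, and let $P_n$ and $\cS$ be as in {\rm(\ref{info})}. Put $m=\sum_{n\in\cS}P_nf$ and suppose that $m>0$. The score {\rm(\ref{screened})} satisfies
\begin{equation}\label{ev}
\cE_t\ge\frac{\delta^6m^2}{m+\sum_{n=1}^NP_n(f^2)}.
\end{equation}
If moreover $t\in\btau(V,h+2)$ and $\delta\le d_0$, then
\begin{equation}\label{noise}
m\ge Vv(f),\qquad\sum_{n=1}^NP_n(f^2)\le m+\Gamma_h(\delta)\max\{Nu(f),1\}.
\end{equation}
\end{lem}

{\sc Proof.} The two factors in (\ref{screened}) are independent. By Lemma \ref{lem2} every $EW^n_t$ is nonnegative and $a\ge\delta^3m$. Also $b\le\sum_nP_n(f^2)$. The evidence increases with $a$ and decreases with $b$, which gives (\ref{ev}).

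The first part of (\ref{noise}) holds because pairs in $\cA$ have distance at least $\delta$. In the second part, the sequences in $\cS$ contribute at most $m$. For $n\notin\cS$ apply (\ref{holder}) to $f^2$ with $Q=(F^n_t)^{2h}$, and use $u^{1-1/q}\le N^{1/q}\max(u,1/N)$. \qed

\section{Proof of Theorem \ref{thm2}}

We use a minimax argument of the kind familiar from testing between convex sets of distributions, see Le Cam \cite{LeC86}.

\begin{lem}\label{lemM}
Let $\mu$ be a $\sigma$-finite measure. Let $\mathcal K$ be a nonempty convex set of functions bounded by one, closed under almost everywhere convergence. For $y$ in a convex set, let
$$L(f,y)=\int(\alpha_yf-\gamma_yf^2)\,d\mu,$$
where $\alpha_y$ and $\gamma_y$ are integrable and affine in $y$, and $\gamma_y\ge0$. Then $\max_{f\in\mathcal K}\inf_yL(f,y)=\inf_y\max_{f\in\mathcal K}L(f,y)$.
\end{lem}

{\sc Proof.} We may take $\mu$ to be finite. Then $\mathcal K$ is weakly compact in $L^2(\mu)$. On $\mathcal K$ the function $L(\cdot,y)$ is concave and norm-continuous, hence weakly upper semicontinuous. As $L$ is affine in $y$, the conditions of Fan's minimax theorem \cite{Fan53} hold. \qed

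\medskip
{\sc Proof of Theorem \ref{thm2}.} Write $R=R(V,h)$ and $K=\lfloor T/(2h+1)\rfloor$. Since $T\ge100h^2$, we have $K\ge3\sqrt T$. Let $R'<R$. By Lemma \ref{lemM} with $\gamma_y=0$, there are finitely supported priors on $H_0$ and $H_1$ under which every test has total error probability above $R'$.

Form $K$ consecutive blocks of length $2h$. Independently for each block, toss a fair coin to select $H_0$ or $H_1$, and draw the distributions in the block from the corresponding prior. Use a fixed distribution at the remaining times. The midpoint of a block lies in $\btau(V,h)$ under $H_1$ and outside $\btau$ under $H_0$. A successful algorithm therefore determines all the coins. By independence of the blocks, an algorithm that recovers with probability $p$ satisfies $p\le(1-R'/2)^K$. Hence
\begin{equation}\label{blocks}
p\le\exp(-KR/2).
\end{equation}
For $p=\frac12$ this gives $R\le2(\log2)/K\le T^{-1/2}$.

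For the second claim use blocks of length $2h+1$. In each block, $V$ fixed sequences change from $F$ to $G$, and the coin decides whether this happens after $h$ or after $h+1$ observations. The two laws of a block have affinity $\varrho^V$. The total error probability of any test is at least half the squared affinity. Hence $\frac12\le\exp(-K\varrho^{2V}/4)$, and so $\varrho^{2V}\le T^{-1/2}$. \qed

\section{Proof of Theorem \ref{thm3}}

Let $\cP$ be the convex hull of $\{F^h\otimes G^h:(F,G)\in\cA\}$, and let $\cQ$ be that of $\{F^{2h}:F\in\cF\}$. For $0<\pi\le\frac12$ define
\begin{equation}\label{J}
J(P,Q)=\int\frac{\pi^2p^2}{q+\pi p}=\max_{0\le f\le1}\big[2\pi Pf-(Q+\pi P)(f^2)\big].
\end{equation}
The maximum is attained at $f=\pi p/(q+\pi p)$. By the Cauchy--Schwarz inequality, $\pi^2\le(1+\pi)J\le\frac32J$.

\begin{lem}\label{lemJ}
Every test of $Q^N$ against $[(1-\pi)Q+\pi P]^N$ has total error probability at least $\frac12e^{-4NJ(P,Q)}$. If $\pi=2V/N$, $P\in\cP$ and $Q\in\cQ$, then
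\begin{equation}\label{RJ}
R(V,h)\ge\tfrac12e^{-4NJ(P,Q)}-e^{-V/4}.
\end{equation}
\end{lem}

{\sc Proof.} Let $\varrho$ be the affinity of $Q$ and $(1-\pi)Q+\pi P$. Then $\varrho\ge2^{-1/2}$ and
$$1-\varrho\le\frac12\int\frac{\pi^2(p-q)^2}{q+\pi p}\le\tfrac12(J+\pi^2)\le\tfrac54J.$$
Hence $-\log\varrho\le(1-\varrho)/\varrho\le2J$. The total error probability is at least $\frac12\varrho^{2N}$, which gives the first claim.

The law $Q^N$ is a mixture of members of $H_0$. Under the other law, the number of rows drawn from $P$ is binomial with mean $2V$. It is less than $V$ with probability at most $e^{-V/4}$, and otherwise $H_1$ holds. This gives (\ref{RJ}). \qed

\medskip
The next lemma is the main step. From an arbitrary test on all $N$ rows it obtains one screen on a single row, which works for every baseline and every change in $\cA$.

\begin{lem}\label{lemS}
Let $T\ge256$ and $2\log T\le V\le N/4$, and put $\pi=2V/N$. Under {\rm(a)} or {\rm(b)} of Theorem {\rm\ref{thm3}},
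\begin{equation}\label{NJ}
NJ(P,Q)\ge\frac{\log T}{80\kappa}\quad\mbox{for all }P\in\cP,\ Q\in\cQ,
\end{equation}
and there is a screen $f$ of width $h$ such that
\begin{equation}\label{screen}
\max\{Nu(f),\log T\}\le320\,\kappa Vv(f).
\end{equation}
\end{lem}

{\sc Proof.} Note that $e^{-V/4}\le T^{-1/2}\le\frac1{16}$. In case (a), (\ref{RJ}) gives $4NJ\ge\frac12\log T-\log4\ge\frac14\log T$, which implies (\ref{NJ}).

In case (b) write $P=\int F^h\otimes G^h\,d\Pi$, and let $Q'=\frac12Q+\frac12\int F^{2h}\,d\Pi\in\cQ$. Then $J':=J(P,Q')\le2J(P,Q)$. By joint convexity, $\int p^2/q'\le2e^{K_0h}$. Let $P'=(1-\pi)Q'+\pi P$. The test rejects with probability at most $T^{-1/2}$ under $(Q')^N$, and with probability at least $\frac12\cdot\frac{15}{16}$ under $(P')^N$. By the data processing inequality,
\begin{equation}\label{KLlow}
ND(P'\|Q')\ge\tfrac{15}{64}\log T-\log2\ge\tfrac1{10}\log T.
\end{equation}
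Let $x=\pi p/q'$ and $\varphi(y)=(1+y)\log(1+y)-y$, so that $D(P'\|Q')=\int\varphi(x-\pi)\,dQ'$. Since $\varphi(y)\le y^2$ and $\varphi(y)\le y\log(1+y)$,
$$\varphi(x-\pi)\le\pi^2+x\log(1+x)\le\pi^2+\frac{x^2}{1+x}[1+\log(1+x)].$$
The measure $\frac{x^2}{1+x}\,dQ'$ has mass $J'$. Jensen's inequality for its normalization gives
$$D(P'\|Q')\le\tfrac52J'+J'\log\frac{\int x^2dQ'}{J'}\le J'\big(\tfrac52+\log3+K_0h\big)\le8\kappa J(P,Q).$$
Together with (\ref{KLlow}) this proves (\ref{NJ}).

The expression in brackets in (\ref{J}) is affine in $(P,Q)$. By Lemma \ref{lemM} there is a single $f$ for which it is at least $(\log T)/(80\kappa N)$ for all $P\in\cP$ and $Q\in\cQ$. Hence $4Vv(f)-Nu(f)\ge(\log T)/(80\kappa)$, and (\ref{screen}) follows. \qed

\medskip
{\sc Proof of Theorem \ref{thm3}.} Let $V_1=\max(V,\lceil2\log T\rceil)\le3(V+\log T)$. If $V_1>N/4$, then $V'>N$, the set $\btau(V',h+2)$ is empty and any screen will do. Otherwise apply Lemma \ref{lemS} with $V_1$ in place of $V$. This is allowed because $H_1$ shrinks as $V$ grows.

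Let $t\in\btau(V',h+2)$. By (\ref{noise}) and (\ref{screen}),
$$m\ge V'v(f)\ge96\,[\delta^{-6}+\Gamma_h(\delta)]\max\{Nu(f),\log T\}.$$
Hence $\sum_nP_n(f^2)\le2m$, and (\ref{ev}) gives $\cE_t\ge\delta^6m/3\ge32\log T=16c$. Theorem \ref{thm1} completes the proof. \qed

\section{Proof of Theorem \ref{thm4}}

Part (a) follows from Theorem \ref{thm2}. For the rest, note that if $\cF$ is regular and $h=O(\log N)$, then
\begin{equation}\label{gam}
\mbox{for every }\eta>0\mbox{ there is }\delta\in(0,d_0]\mbox{ with }\Gamma_h(\delta)\le N^\eta\mbox{ for large }N.
\end{equation}
To see this, fix $q>\max(1,2/\eta)$ and then take $\delta$ small.

To prove (b), we borrow a screen from a problem with slightly fewer sequences and sharpen it with the spare observations. Choose $\rho_1<\rho$ such that the model is detectable at $(V,\lceil\rho_1\log N\rceil)$ for all large $N$. Let $\gamma=(\rho-\rho_1)d_0^2/16$ and fix $0<s<\min(\gamma,1)$. Apply Lemma \ref{lemS} to $N'=\lceil N^{1-s}\rceil$ sequences, with $T_{N'}$, $V_{N'}$ and width $h'=\lceil\rho_1\log N'\rceil$. By (\ref{regime}) and (\ref{screen}) we obtain a screen $f'$ with
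$$v(f')\ge N^{-(1-s)(1-\beta-\zeta)-o(1)},\qquad u(f')\le v(f')N^{-(1-s)\beta+o(1)}.$$

Take $\ell=\lfloor\frac12(\rho-\rho_1)\log N\rfloor$ further observations on each side. Let $B$ be the event that their two empirical distributions are at distance at least $d_0/2$. An empirical distribution of $\ell$ observations deviates from the true one by more than $x$ with probability at most $2e^{-2\ell x^2}$ \cite{Mas90}. Hence $B$ has probability at most $N^{-\gamma+o(1)}$ when there is no change, and at least $\frac12$ for all pairs in $\cA$ when $N$ is large.

Since $h'+\ell\le h-2$ for large $N$, we can regard $f=f'{\bf 1}_B$ as a screen of width $h-2$. By independence of the two factors,
$$Vv(f)\ge N^{\zeta+s(1-\beta-\zeta)-o(1)},\qquad Nu(f)\le Vv(f)N^{s\beta-\gamma+o(1)}.$$
Thus for some $\eta>0$ and all large $N$, $Vv(f)\ge N^\eta\max\{Nu(f),\log T\}$. Choose $\delta$ by (\ref{gam}). Then (\ref{noise}) shows that at every $t\in\btau(V,h)$,
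\begin{equation}\label{mbig}
m\ge N^\eta\log T,\qquad\sum_nP_n(f^2)\le2m.
\end{equation}
By (\ref{ev}), $\cE_t\ge\delta^6m/3\ge16c$ for large $N$, and (b) follows from Theorem \ref{thm1}.

For (c), the weak threshold is at most $\rho_*$ by definition. The proof of (b) also works from weak detectability, because $\kappa=O(\log N)$ is absorbed in the $o(1)$ terms. Recovery is therefore possible for every $\rho$ above the weak threshold, and by (a) the two thresholds are equal. \qed

\section{Proof of Theorem \ref{thm5}}

For $E\subseteq\mathbb R^{2h}$ let
$$\Psi(E)=\Big(\sum_{n\in\cS}P_n(E)\Big)^2\Big/\sum_{n=1}^NP_n(E).$$
We show that any event can be replaced by a stratum with little loss. The use of histograms for universal testing goes back to Hoeffding \cite{Hoe65}, and the conditioning in Step 2 below is a device of Csisz\'ar \cite{Csi84}.

\begin{lem}\label{lemH}
Let $\cF$ be regular and totally bounded, let $H^{-1}\le h/\log N\le H$ and fix $0<\theta<\frac12$. There is a level $k$ such that the following holds for all large $N$, uniformly over the distributions in $\cF$ and the set $\cS$. If $\Psi(E)\ge1$, then some stratum $E^*$ of level $k$ has $\Psi(E^*)\ge N^{-13\theta}\Psi(E)$.
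\end{lem}

{\sc Proof.} \emph{Step 1: reduction to finitely many distributions.} Write $[x]=\max(x,N^{-3})$ and let $q=6/\theta$. Choose a finite net of $\cF$ such that the divergence $D_q$ between each distribution and its net point is at most $\theta/(4H)$, in both directions. Let $Q_j=F_j^h\otimes G_j^h$, $1\le j\le L$, be the products formed from pairs of net points. Assign sequence $n$ to the class $j$ given by its two net points. By (\ref{holder}), for $n$ in class $j$ and every event $B$,
\begin{equation}\label{net}
N^{-\theta}[Q_j(B)]\le[P_n(B)]\le N^\theta[Q_j(B)].
\end{equation}

Let class $j$ contain $N_j$ sequences, of which $V_j$ are in $\cS$. Put $x=\sum_{n\in\cS}P_n(E)$ and $y=\sum_nP_n(E)$, so that $y\ge x\ge\Psi(E)\ge1$. Some class $i$ contributes at least $x/L$ to $x$. By (\ref{net}), for large $N$,
\begin{equation}\label{class}
V_iQ_i(E)\ge N^{-2\theta}x,\qquad N_j[Q_j(E)]\le N^{2\theta}y\quad\mbox{for all }j.
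\end{equation}
In particular $Q_i(E)\ge N^{-2}$.

\smallskip
\emph{Step 2: from the event to a pair of distributions.} Let $\mu=Q_i(\cdot\mid E)$. Let $F'$ be the average of its first $h$ marginals and $G'$ the average of its last $h$. Put $b_j=D(F'\|F_j)+D(G'\|G_j)$. The chain rule gives
$$D(\mu\|Q_j)=\log z+hb_j,\quad\mbox{where }\log z=D\big(\mu\,\|\,(F')^h\otimes(G')^h\big)\ge0.$$
The left side equals $-\log Q_i(E)$ for $j=i$, so $z$ is finite. It is at least $-\log Q_j(E)$ for every $j$, because $\mu(E)=1$. Therefore
\begin{equation}\label{tilt}
e^{-hb_i}=zQ_i(E),\qquad e^{-hb_j}\le zQ_j(E).
\end{equation}
In particular $b_i\le2H$.

\smallskip
\emph{Step 3: from the pair to a stratum.} Let $\gamma=\theta/(4H)$. As $(F',G')$ ranges over all pairs of distributions, the vector $(\min(b_j,3H))_{j\le L}$ ranges over a subset of $[0,3H]^L$. Fix finitely many pairs whose vectors form a $\gamma$-net of this subset in the maximum norm. These pairs do not depend on $N$ or $E$.

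Divergences computed on the cells of level $k$ increase to the full divergences as $k\to\infty$, because the partitions are nested and generate the Borel sets \cite{EH14}. Fix $k$ so that discretization changes each of the finitely many vectors by at most $\gamma$. Round the cell probabilities of each fixed pair to multiples of $1/h$, keeping empty cells empty. For large $h$ this changes the vectors by at most a further $\gamma$.

We conclude that there is a pair of histograms whose divergences $\hat b_j$ from the discretized $(F_j,G_j)$ satisfy
$$\hat b_i\le b_i+3\gamma,\qquad\hat b_j\ge\min(b_j,3H)-3\gamma.$$
Let $E^*$ be the corresponding stratum. The standard bounds on multinomial probabilities are
$$(h+1)^{-2^{k+1}}e^{-h\hat b_j}\le Q_j(E^*)\le e^{-h\hat b_j}.$$
Since $3\gamma h\le\frac34\theta\log N$ and $e^{-3Hh}\le N^{-3}$, (\ref{tilt}) gives, for large $N$,
$$Q_i(E^*)\ge N^{-\theta}zQ_i(E),\qquad[Q_j(E^*)]\le N^\theta z[Q_j(E)].$$
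Note that $N^{-\theta}Q_i(E^*)>N^{-3}$. By (\ref{net}) and (\ref{class}),
$$\sum_{n\in\cS}P_n(E^*)\ge N^{-4\theta}zx,\qquad\sum_{n=1}^NP_n(E^*)\le LN^{4\theta}zy.$$
As $z\ge1$ and $L$ is fixed, $\Psi(E^*)\ge N^{-13\theta}x^2/y$ for large $N$. \qed

\medskip
{\sc Proof of Theorem \ref{thm5}.} For (a), let $\phi=\sum_{n\in\cS}p_n/\sum_np_n$, so that $\cI_t=\sum_{n\in\cS}P_n\phi$. The region $\phi\le1/(2N)$ contributes at most $\frac12\le\frac12\cI_t$. Let $j_N=\lceil\log_2(2N)\rceil$. For some $1\le j\le j_N$, the event $E=\{2^{-j}<\phi\le2^{1-j}\}$ contributes at least $\cI_t/(2j_N)$. Since $\sum_nP_n(E)\le2^j\sum_{n\in\cS}P_n(E)$,
$$\Psi(E)\ge2^{-j}\sum_{n\in\cS}P_n(E)\ge\frac{\cI_t}{4j_N}\ge1$$
for large $N$. Apply Lemma \ref{lemH} with $13\theta\le\eta/2$. The screen ${\bf 1}_{E^*}$ belongs to the dictionary for large $N$, and by (\ref{ev}) its evidence satisfies
$$\cE_t\ge\tfrac12\delta^6\Psi(E^*)\ge\frac{\delta^6N^{\eta/2}\log T}{8j_N}\ge16\log(NT^2)\ge16c.$$
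Part (a) now follows from Theorem \ref{thm1}.

For (b), let $f$ be the screen of width $h-2$ in (\ref{mbig}). By the Cauchy--Schwarz inequality, $\cI_t\ge m^2/\sum_nP_n(f^2)\ge m/2$ at every $t\in\btau(V,h)$. Apply (a) with $h-2$ in place of $h$. \qed

\section{Proofs of Theorems \ref{thm6} and \ref{thm7}}

The least favorable baselines and the tilts used for Theorem \ref{thm6} are those of \cite{HHCC}.

\medskip
{\sc Proof of Theorem \ref{thm6}(a).} Choose $\omega\in(1,2]$ with $\nu A(\omega)<\beta-(1-\zeta)/\omega$. Let $P=F^h\otimes G^h$ and $Q=F_0^{2h}$, where $(F,G,F_0)$ have means $(0,\Delta,\Delta/2)$ in the normal model and $(\mu_0,r\mu_0,g(\omega)\mu_0)$ in the Poisson model. Direct calculation gives $\int p^\omega q^{1-\omega}=\exp\{hs_0\omega A(\omega)\}$. Since $x^2/(1+x)\le x^\omega$, for $\pi=N^{-\beta+o(1)}$ we have
$$NJ(P,Q)\le N\pi^\omega\int p^\omega q^{1-\omega}=N^{1-\omega\beta+\omega\nu A(\omega)+o(1)}=o(\log T).$$
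As $V/\log T\to\infty$, (\ref{RJ}) gives $R(V,h)\ge T^{-o(1)}$. The same holds with $N-V$ sequences in place of $N$.

Apply the block construction leading to (\ref{blocks}) to $N-V$ of the sequences. Let the other $V$ switch between $F$ and $G$ at the end of every block. The stretch after the last block has length at least $K\ge h$, so every resulting array has $\btau=\btau(V,h)$. The average of $P(\htau=\btau)$ over these arrays is at most $\exp(-KT^{-o(1)})$, which tends to zero. \qed

\medskip
{\sc Proof of Theorem \ref{thm6}(b).} \emph{Regularity.} For normal means that differ by $x$, we have $d=2\Phi(|x|/2)-1$ and $D_q=qx^2/2$. Hence $\cF$ is regular and $d_0>0$.

In the Poisson model fix $s>0$. The distance between the distributions with means $\lambda$ and $\lambda+s\sqrt\lambda$ is positive and continuous in $\lambda$. It has a positive limit as $\lambda\to\infty$ by the central limit theorem, so it is bounded below on $\lambda\ge\mu_0$. By stochastic monotonicity $d_0>0$. For the same reason, if the distributions with means $\lambda$ and $\lambda(1+x)$ are at a distance tending to zero, then $\lambda x^2\to0$ and $x\to0$. In that case $D_q=\lambda[(1+x)^q-1-qx]/(q-1)\to0$, so $\cF$ is regular.

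\smallskip
\emph{Small p-values.} Let $1\le\omega\le2$. In the normal model put $B(\omega)=\omega^2$. In the Poisson model put $\lambda_1=g^{1-\omega}$ and $\lambda_2=r^\omega g^{1-\omega}$, so that $\lambda_1+\lambda_2=2g$, and let
$$B(\omega)=\lambda_1\log(\lambda_1/g)+\lambda_2\log(\lambda_2/g).$$
In both models let $I(\omega)=(1-1/\omega)B(\omega)-A(\omega)$. We claim that the dictionary contains a screen $f={\bf 1}\{p_{h-2}\le e^{-j}\}$ with
\begin{equation}\label{uv}
u(f)=e^{-j}=N^{-\nu B(\omega)+o(1)},\qquad v(f)\ge N^{-\nu I(\omega)-o(1)}.
\end{equation}
The equality $u(f)=e^{-j}$ holds because the p-value is uniform when there is no change.

In the normal model $I(\omega)=(\omega-1)^2$. For pairs in $\cA$ the $Z$-statistic has $|EZ|\ge z_0:=\Delta\sqrt{(h-2)/2}$, where $z_0^2\sim2\nu\log N$. The event $|Z|\ge\omega z_0$ has probability at least $\Phi(-(\omega-1)z_0)$, and on it the p-value is at most $e^{-\omega^2z_0^2/2}$. This gives (\ref{uv}).

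In the Poisson model, the p-value is at most twice the one-sided p-value in the direction of the change. Given the total count, the one-sided randomized binomial test is uniformly most powerful. Its power therefore increases with the total count and with the ratio of the means. So it suffices to consider the means $(\mu_0,r\mu_0)$. Take the event that the two sums equal $\lfloor h\mu_0\lambda_1\rfloor$ and $\lfloor h\mu_0\lambda_2\rfloor$. On this event, Chernoff's bound shows that the one-sided p-value is at most $\exp\{-h\mu_0[B(\omega)+o(1)]\}$. By Stirling's formula the event has probability $\exp\{-h\mu_0[I(\omega)+o(1)]\}$, because
$$\lambda_1\log\lambda_1+\lambda_2\log(\lambda_2/r)-2g+1+r=I(\omega).$$
This gives (\ref{uv}) again.

\smallskip
\emph{Choice of $\omega$.} Take $\omega=1$ if $\nu B(1)\ge1-\zeta$. Otherwise take $\omega=2$ if $\nu B(2)\le1-\zeta$. In the remaining case take a solution of $\nu B(\omega)=1-\zeta$. Let $y=1-\zeta-\nu B(\omega)$. In all three cases $(1-1/\omega)y=y_+/2$.

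By (\ref{rho}) and $\beta<1-\zeta$, we have $\nu A(\omega)>\beta-(1-\zeta)/\omega$. Hence
$$x:=1-\beta-\nu I(\omega)>\zeta+(1-1/\omega)y=\zeta+y_+/2.$$
By (\ref{uv}), $Vv(f)\ge N^{x-o(1)}$ and $\max\{Nu(f),1\}\le N^{\zeta+y_++o(1)}$. Lemma \ref{lemE} and (\ref{gam}) now give, for any fixed $\eta>0$ and all $t\in\btau(V,h)$,
$$\cE_t\ge N^{\min(x,\ 2x-\zeta-y_+-\eta)-o(1)}.$$
For small $\eta$ the exponent exceeds $\zeta$, whereas $c=N^{\zeta+o(1)}$. Theorem \ref{thm1} completes the proof. \qed

\medskip
{\sc Proof of Theorem \ref{thm7}.} Let $\pi=2V/N$ and $z_h=\Delta\sqrt{h/2}$. Take $P$ and $Q$ as in the normal case of Theorem \ref{thm6}(a). Then $p/q=\exp(z_hZ-z_h^2/2)$, where $Z$ is the two-sample statistic. The maximizer in (\ref{J}) is therefore an increasing logistic function $\phi_h(Z)$. Moreover $J(P,Q)=\pi v_h$, where
$$v_h=P\phi_h(Z)=\Pr(z_h\xi+\Lambda>x_h),\qquad x_h=\log(1/\pi)-z_h^2/2.$$
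Here $\xi$ is standard normal and $\Lambda$ is an independent standard logistic variable. By (\ref{NJ}), $2v_h\ge\varepsilon:=(\log T)/(80V)$. Note that $\varepsilon\le N^{-\eta}$.

Let $i\ge1$ and $y=i\Delta^2/4$, so that $x_{h+i}=x_h-y$. If $x_h\le y$ then $v_{h+i}\ge\frac12$. Suppose that $x_h>y$. The variable $z_h\xi+\Lambda$ has a symmetric log-concave density. Adding independent normal noise to it increases its tail probability at positive points. Its survival function is log-concave and equals $\frac12$ at zero. Since $x_h\le\log N$, these facts give
$$2v_{h+i}\ge2\Pr(z_h\xi+\Lambda>x_h-y)\ge(2v_h)^{1-y/x_h}\ge\varepsilon^{1-y/x_h}\ge\varepsilon e^{\eta y}.$$
In either case, a fixed $i=i(\Delta,\eta)$ gives $Vv_{h+i}\ge192\,d_0^{-6}\log T$ for large $N$.

Use the screen $f=\phi_{h+i}(|Z|)$ of width $h+i$. By monotonicity $v(f)\ge v_{h+i}$. At the maximizer in (\ref{J}) we have $Q(\phi^2)\le J$, so $u(f)\le2\pi v_{h+i}$. At $t\in\btau(V,h+i+2)$, with $\delta=d_0$, it follows that $m\ge Vv_{h+i}$ and $\sum_nP_n(f^2)\le m+Nu(f)\le5m$. By (\ref{ev}), $\cE_t\ge d_0^6m/6\ge32\log T$. Take $j=i+2$ and apply Theorem \ref{thm1}. \qed

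\section{Proof of Theorem \ref{thm8}}

We use the logarithmic Sobolev inequality of Lee and Yau \cite{LY98} for the Bernoulli--Laplace model. Let $I$ be a uniformly chosen $h$-element subset of $\{1,\ldots,2h\}$. Obtain $I'$ by exchanging a uniformly chosen element of $I$ with a uniformly chosen element of its complement. There is an absolute constant $C_0$ such that, for every $h$ and every real function $\phi$ of such subsets,
\begin{equation}\label{lsi}
E\Big[\phi(I)^2\log\frac{\phi(I)^2}{E\phi(I)^2}\Big]\le C_0h\,E[\phi(I)-\phi(I')]^2.
\end{equation}

We may assume $2V\le N$. Let $\mathcal M$ be the convex set of finite mixtures of the laws $F^h\otimes G^h$, $(F,G)\in\cB$, that give weight at least $2V/N$ to $\cA$. For $P\in\mathcal M$, let $\bar P$ be the law of a row drawn from $P$ and then permuted at random. The test rejects with probability at most $T^{-Ch}$ under $\bar P^N$, and with probability at least $\frac34(1-e^{-V/4})\ge\frac12$ under $P^N$. Hence for $C\ge4$,
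$$ND(P\|\bar P)\ge\tfrac12Ch\log T-\log2\ge\tfrac14Ch\log T.$$

The density $p$ is symmetric within each half of the row. For a fixed row $x$, apply (\ref{lsi}) to $\phi(I)=p(x_I,x_{I^c})^{1/2}$, and then integrate over $x$. Writing $p^\sigma$ for $p$ with its middle two arguments exchanged, we obtain
$$D(P\|\bar P)\le C_0h\int\big(\sqrt p-\sqrt{p^\sigma}\big)^2.$$
The function $w=(p-p^\sigma)/(p+p^\sigma)$, with $0/0=0$, is a swap score, and
$$Pw=P(w^2)=\frac12\int\frac{(p-p^\sigma)^2}{p+p^\sigma}\ge\frac12\int\big(\sqrt p-\sqrt{p^\sigma}\big)^2\ge\frac{C\log T}{8C_0N}.$$
By Lemma \ref{lemM}, a single swap score $w$ satisfies $N[2Pw-P(w^2)]\ge C(\log T)/(8C_0)$ for all $P\in\mathcal M$. We replace $w$ by $(w-w^\sigma)/2$ if necessary, so that it changes sign everywhere and not only almost everywhere.

At $t\in\btau(2V,h)$, the average over sequences of the law of the window lies in $\mathcal M$. Thus $2a-b\ge C(\log T)/(8C_0)$, and $\cE_t\ge a/3\ge C(\log T)/(48C_0)$. For $C$ large enough this exceeds $32\log T$, and Theorem \ref{thm1} applies.

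For the converse, take the gapped model with $\cF=\{F,G\}$ and $\cA=\{(F,G)\}$, where $F={\rm N}(0,1)$ and $G={\rm N}(h^{-1/2},1)$. Let $N=2V$ with $h\log T\le N<2h\log T$. Reject when more than $9N/16$ rows have a larger sum on the right than on the left. This happens for an exchangeable row with probability at most $\frac12$. In the model it has probability $\frac12$ for an unchanged row and $\Phi(2^{-1/2})>\frac34$ for a changed row. By Hoeffding's inequality the test has distribution-free level $e^{-N/128}\le T^{-h/128}$ and power at least $1-e^{-N/128}$. However, $F$ and $G$ have affinity $e^{-1/(8h)}$. By Theorem \ref{thm2}, recovery at $(N,h)$ with probability $\frac12$ would require $N\ge2h\log T$. \qed

\end{document}
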